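# Simulation-based solution of analytic stochastic programs with complementarity constraints: Limit laws without regularity conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample-path method for stochastic programs whose objective and complementarity constraints are estimated by simulation. We impose no constraint qualification, strict complementarity, second order condition, or uniqueness. Instead, the variables range over a compact box, and the estimates are averages of i.i.d. functions that are analytic on a fixed complex neighborhood of the box and have a finite second moment there.

We prove that the optimal value, the closure of the solution set, and the number of solutions then always converge in distribution, possibly to random limits. The error has exact order $n^{-\rho/2}$, where the random exponent $\rho\ge0$ is rational or infinite. The method converges in probability at a given polynomial rate if and only if the deterministic problem has the corresponding stability along a dense set of noise directions. For an open dense set of data in any closed affine family, finite solution sets vary analytically, which gives almost-sure convergence and asymptotic normality for estimates within the family.

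The results also cover stationary points and bilevel, multilevel, and generalized semi-infinite programs on boxes. They rest on an extension of the Denef–van den Dries elimination theorem to generic parameters in a Hilbert space. The limit theorem is false for $C^\infty$ data.

**Keywords:** stochastic mathematical programs with complementarity constraints, sample-path methods, limit distributions, bilevel programs, sensitivity analysis, quantifier elimination

**JEL classification codes:** C15, C61, C62

## 1 Introduction

Stackelberg games and toll design problems lead to mathematical programs with complementarity constraints (MPCC's). When the lower level is an equilibrium of expected costs, the constraints must be estimated along with the objective. The sample-path method (Robinson (1996), Gürkan *et al.* (1999)) replaces each unknown function by its estimate from a run of length $n$ and solves the resulting program.

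Birbil *et al.* (2004) brought this method to MPCC's. They proved that a weakly stationary point satisfying a determinantal sign condition is almost surely approximated, with an error bounded by a multiple of the error in the data. Their condition implies the linear independence constraint qualification (LICQ). For C-stationarity and strong stationarity they add upper level strict complementarity (ULSC). Such conditions concern unknown functions at an unknown point, and they leave open what the method does when they fail.

The standard limit theorems likewise need conditions that make the value or the solution a directionally differentiable function of the data; see Shapiro (1991), King and Rockafellar (1993), and Davis *et al.* (2023). Liu *et al.* (2011) and Lew *et al.* (2022) obtain consistency after penalizing or relaxing the constraints. Tian and Royset (2026) use definability to prove consistency of stationary points for nonsmooth objectives.

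Closest in spirit to our work are the limit laws for singular statistical models. Watanabe (2009) treats analytic likelihoods on a fixed parameter set, and Drton (2009) treats semialgebraic hypotheses in finite dimensions. To our knowledge, no general limit law has been available for degenerate programs with estimated equilibrium constraints.

For analytic sample functions on a compact box, under the sampling assumption of Section 2, we establish the following.

- **A limit law always exists.** This holds for the value, the closure of the solution set, and the number of solutions. The error vanishes or has an exact rational order (Theorem 2).
- **Convergence in probability has a necessary and sufficient condition.** Consistency and every polynomial rate are decided by one-parameter sensitivity analysis along a dense set of directions (Theorem 2).
- **Generic problems are well behaved in every closed affine family.** Finite solution sets converge almost surely and are asymptotically normal, even if LICQ or ULSC fails throughout the family (Theorem 3). The genericity of LICQ proved by Scholtes and Stöhr (2001) relies on freedom to perturb the constraints. For the difficulties caused by bilevel structure, see Allende and Still (2013).
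- **A consistent estimate has a computable error bound.** The bound is asymptotically valid and needs no knowledge of the rate (Corollary 1).

All of these follow from one deterministic result, Theorem 1. If the simulation errors lie in a finite-dimensional space, that theorem is a consequence of classical subanalytic geometry (Pawłucki (1984), Denef and van den Dries (1988)). Simulation errors are in general non-parametric, however. In infinite dimensions the rings of analytic germs are not Noetherian, and the number of solutions has no uniform bound. The new step is to show that elimination of variables still works near every parameter outside a set that a Gaussian limit avoids.

Section 2 fixes the setting and Section 3 proves the main results. Section 4 gives the error bound and four examples, and Section 5 concludes. The elimination argument is in Appendix 1, and Appendix 2 states the classical results that we use.

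## 2 Background material and sample-path methods

A *box* is a product of finitely many compact intervals; the empty product is a point. Let $\Theta\subset\mathbb R^{n_0}$ be a box. For data $\theta=(f,g,h,F)$ consider

$$
\begin{array}{lll}
\mathrm{MPCC}(\theta) & \min & f(z)\\
&\text{s.t.} & \min\{F_{k1}(z),\dots,F_{kl}(z)\}=0,\qquad k=1,\dots,m,\\
&& g(z)\le0,\quad h(z)=0,\quad z\in\Theta .
\end{array}
$$

The true problem has unobservable data $\bar\theta$. The sample-path method solves $\mathrm{MPCC}(\theta_n)$ for an estimate $\theta_n$.

Fix a bounded convex open set $D\subset\mathbb C^{n_0}$ that contains $\Theta$ and is invariant under conjugation. Let $\mathcal H$ be the space of data whose components are holomorphic and square integrable on $D$, and real at real points. With the $L^2(D)$ norm it is a separable real Hilbert space. We write $\Rightarrow$ for convergence in distribution.

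**Assumption A** *We have $\bar\theta\in\mathcal H$, and there is a closed subspace $E\subseteq\mathcal H$ such that $\theta_n-\bar\theta\in E$ almost surely and*

$$\eta_n:=\sqrt n\,(\theta_n-\bar\theta)\Rightarrow Z,$$

*where $Z$ is a centered Gaussian element with support $E$.*

The subspace $E$ is arbitrary. Some functions may be deterministic, and others may be derivatives of a common random function. For independent sampling, a moment condition is enough.

**Lemma 1** *Let $\theta_n$ be the average of $n$ independent copies of a random element $\Phi$ of $\mathcal H$ with $\mathbb E\|\Phi\|^2<\infty$. Then Assumption A holds with $\bar\theta=\mathbb E\Phi$.*

**Proof.** The central limit theorem in Hilbert space gives $\eta_n\Rightarrow Z$, where $Z$ has the covariance operator $\Sigma$ of $\Phi$. The support of $Z$ is $E=(\ker\Sigma)^\perp$. For each $e$ in a countable orthonormal basis of $\ker\Sigma$, the variable $\langle e,\Phi-\bar\theta\rangle$ has mean and variance zero. Hence $\Phi-\bar\theta\in E$ almost surely. ∎

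For a steady-state simulation, Assumption A has to be verified separately.

We next specify what may be computed from the data. A map between open subsets of real Banach spaces is *analytic* if it extends locally to a holomorphic map between the complexifications. A map is analytic on a non-open set if it is analytic on a neighborhood of that set. The map $(\theta,z)\mapsto\theta(z)$ and its derivatives in $z$ are analytic on $\mathcal H\times\Theta$.

**Definition 1** *Let $U$ be an open subset of a separable Hilbert space and $X$ a box. A subset of $U\times X$ is **basic** if it is a finite Boolean combination of sets $\{G>0\}$ with $G$ analytic on $U\times X$. It is **definable** if it has the form*

$$\{(\eta,x)\mid Q_1y_1\in I_1\ \cdots\ Q_ky_k\in I_k:\ (\eta,x,y)\in A\},$$

*where $A$ is basic, each $I_j$ is a compact interval, and each $Q_j$ is $\exists$ or $\forall$. A map from $U\times X$ to a box is definable if its graph is.*

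By passing to prenex form, one sees that definability is preserved by logical connectives and by quantification over boxes. Definable sets are Borel; see (R4) in Appendix 2.

A *solution concept* is a set-valued map $\theta\mapsto S(\theta)\subseteq\Theta$ with definable graph in $\mathcal H\times\Theta$. Examples are:

- the feasible points, global minimizers, or local minimizers of $\mathrm{MPCC}(\theta)$;
- its weakly, C-, B-, or strongly stationary points, as in Scheel and Scholtes (2000);
- the solutions of optimistic or pessimistic bilevel programs, multilevel programs, and generalized semi-infinite programs on boxes, with no convexity at any level.

For stationarity, one gives the objective a multiplier $\lambda_0>0$ and scales all multipliers into $[-1,1]$.

A *statistic* is a definable map $w$ from $\mathcal H$ to a compact interval. One example is the arctangent of the optimal value, equal to $\pi/2$ for an infeasible problem. When $S(\bar\theta)\ne\emptyset$, another is the solution error

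$$\sup_{z\in S(\theta)}\operatorname{dist}(z,S(\bar\theta)),$$

taken to be $1+\operatorname{diam}\Theta$ if $S(\theta)=\emptyset$.

**Definition 2** *A subset of a separable Hilbert space $E$ is **thin** if it is contained in a countable union of sets $\{\eta\in U\mid a(\eta)=0\}$, where $U$ is open and connected and $a\not\equiv0$ is analytic on $U$.*

**Lemma 2** *A thin set is meager, and is null for every centered Gaussian measure $\mu$ with support $E$.*

**Proof.** Take one function $a$ as in Definition 2. Its zero set is nowhere dense by the identity theorem.

Choose an orthonormal basis in which the coordinates are independent nondegenerate normal variables under $\mu$. Let $\mathcal D$ be the set of finite rational combinations of the basis vectors. Translation by a multiple of $e\in\mathcal D$ preserves $\mu$-null sets.

At each zero of $a$, some homogeneous term of the Taylor series is nonzero, and hence is nonzero at some $e\in\mathcal D$. The zero set is therefore the union of the countably many Borel sets

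$$N_e=\{\eta\in U\mid a(\eta)=0,\ \partial_e^ka(\eta)\ne0\text{ for some }k\}.$$

Each line parallel to $e$ meets $N_e$ in a countable set. Fubini's theorem gives $\int\mu(N_e-se)\,ds=0$, so $\mu(N_e)=0$. ∎

We say that a statement holds *locally almost everywhere* (locally a.e.) on $U$ if every point of $U$ outside a thin set has an open neighborhood over which it holds. Separable metric spaces are Lindelöf, and countable unions of thin sets are thin. This gives a rule that we use repeatedly.

**(L)** *If every point of $U$ outside a thin set has a neighborhood on which a statement holds locally a.e., then the statement holds locally a.e. on $U$.*

## 3 Solution of analytic stochastic programs with complementarity constraints

### 3.1 Sensitivity in almost every direction

**Definition 3** *A map $U\times X\to Y$ is **elementary** if it is computed by a finite chain $x_0=x$, $x_i=\sigma_i(\eta,x_{i-1})$. Here each $\sigma_i$ maps $U\times X_{i-1}$ into a box $X_i$, and is either analytic, or semialgebraic and independent of $\eta$.*

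The following elimination result is proved in Appendix 1.

**Proposition 1** *Every definable map $U\times X\to Y$ is elementary locally a.e. on $U$.*

It yields a convergent expansion in fractional powers. The expansion is uniform over a norm neighborhood of the direction $\eta$, which is what a weak convergence argument needs. We use the convention $t^\infty=0$.

**Theorem 1** *Let $E$ be a separable Hilbert space and $w$ a definable map from $E\times[0,1]$ to a compact interval. Then there exist an open set $\mathcal G\subseteq E$ with thin complement, a locally constant function $\rho:\mathcal G\to\mathbb Q_{\ge0}\cup\{\infty\}$, and a nowhere vanishing analytic function $c:\mathcal G\to\mathbb R$ with the following property.*

*For each $\eta_0\in\mathcal G$ there are a neighborhood $U_0$, an integer $q\ge1$, a number $\delta\in(0,1)$, and a nowhere vanishing analytic function $u$ on $U_0\times(-\delta,\delta)$ such that $u(\cdot,0)=c$ and*

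$$w(\eta,t)=t^{\rho(\eta)}\,u(\eta,t^{1/q}),\qquad \eta\in U_0,\quad 0<t<\delta^q. \tag{1}$$

**Proof.** We begin with an observation. Let $a\not\equiv0$ be analytic on $U_0\times(-\delta,\delta)$, with $U_0$ connected, and let $k$ be the least integer with $\partial_s^ka(\cdot,0)\not\equiv0$. Then

$$a(\eta,s)=s^ku(\eta,s), \tag{2}$$

where $u$ is analytic and $u(\eta_0,0)\neq0$ for all $\eta_0$ outside a thin set.

Call a function *expandable* over $U_0$ if, for small $t>0$, it equals $a(\eta,t^{1/q})$ with $a$ analytic on some $U_0\times(-\delta,\delta)$. It suffices to show that $w$ is expandable locally a.e. Indeed, (2) then gives (1) locally a.e., with $\rho=\infty$ and $u=1$ when $a\equiv0$. The set $\mathcal G$ of points near which (1) holds is open. On it, $\rho(\eta)$ and $c(\eta)$ are determined by the behavior of $w(\eta,t)$ as $t\downarrow0$.

By Proposition 1 and (L), we may assume that $w$ is elementary. We argue along its chain, starting from the expandable function $t$. Suppose that the current vector is $a(\eta,s)$, where $s=t^{1/q}$ and $a$ is analytic. It lies in a box $X$ for $s>0$, and hence also for $s=0$. If the next map is analytic, the composition is analytic near $(\eta_0,0)$.

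Otherwise, let $\beta:X\to\mathbb R$ be a component of the next map, so that $\beta$ is bounded and semialgebraic. By (R2), $X$ has a finite semialgebraic partition such that on each piece $\beta$ is continuous and satisfies a nontrivial polynomial equation. Apply (2) to the polynomials defining the partition, composed with $a$. Locally a.e., their signs are constant for $0<s<\delta$, so $a$ stays in one piece.

Thus we may assume that $b=\beta\circ a$ is continuous on $U_0\times(0,\delta)$, with $U_0$ a ball, and that $P(b)\equiv0$ for a nonzero polynomial $P$. The coefficients of $P$ lie in the integral domain $\mathcal O$ of analytic functions on $U_0\times(-\delta,\delta)$.

Choose $P$ of least degree. Its degree is positive, and we claim that its discriminant is a nonzero element of $\mathcal O$. Otherwise the square-free part $P_0$ of $P$, with denominators cleared, has smaller degree. Moreover, $P$ divides $\gamma P_0^k$ for some $k$ and some nonzero $\gamma\in\mathcal O$. Then $P_0(b)=0$ on the dense set where $\gamma\ne0$, and everywhere by continuity. This contradicts the choice of $P$.

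By (2), for $\eta_0$ outside a thin set, the discriminant and the leading coefficient $p_0$ of $P$ are powers of $s$ times functions that do not vanish near $(\eta_0,0)$. Extend the coefficients to bounded holomorphic functions on a small product $V\times\Delta$ of a complex ball and a disc. The roots of $P$ form a finite covering of $V\times(\Delta\setminus\{0\})$, whose fundamental group is $\mathbb Z$. After the substitution $s=r^{(\deg P)!}$ they are single-valued holomorphic functions.

The product of $p_0$ and any root solves a monic equation with bounded coefficients. It is therefore bounded, and extends holomorphically across $r=0$. Hence each root is a holomorphic function divided by a power of $r$.

The roots are distinct and $b$ is continuous, so $b$ equals one fixed root on the connected set where $\eta$ is real and $r>0$. Since $b$ is bounded, this root has no negative powers of $r$. So $b$ is expandable near $\eta_0$, and (L) completes the induction. ∎

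### 3.2 Limit laws for the sample-path method

We give the compact subsets of $\Theta$ the Hausdorff topology, with $\emptyset$ as an isolated point. Cardinalities take values in the discrete set $\{0,1,\dots,\infty\}$. Our main result holds at every $\bar\theta$, however degenerate the true problem is.

**Theorem 2** *Suppose that Assumption A holds. Let $S$ be a solution concept, let $w$ be a statistic, and put $e_n=w(\theta_n)-w(\bar\theta)$.*

*1) For all $\eta\in E$ outside a thin set, the limits*

$$S_\infty(\eta)=\lim_{t\downarrow0}\operatorname{cl}S(\bar\theta+t\eta),\qquad N_\infty(\eta)=\lim_{t\downarrow0}\#S(\bar\theta+t\eta)$$

*exist, and*

$$\bigl(\operatorname{cl}S(\theta_n),\,\#S(\theta_n)\bigr)\Rightarrow\bigl(S_\infty(Z),\,N_\infty(Z)\bigr).$$

*2) Let $\rho$ and $c$ be given by Theorem 1 for the function $w(\bar\theta+t\eta)-w(\bar\theta)$. There are random variables $\rho_n$ and $C_n$ such that*

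$$e_n=C_n\,n^{-\rho_n/2},\qquad(\rho_n,C_n)\Rightarrow(\rho(Z),c(Z)),$$

*with the discrete topology on the exponents. Almost surely $c(Z)\ne0$ and $\rho(Z)\in\mathbb Q_{\ge0}\cup\{\infty\}$. In particular, $n^{r/2}e_n$ converges in distribution in $[-\infty,\infty]$ for every $r\ge0$.*

*3) For each $r>0$ the following are equivalent:*

- *a) $n^{r/2}e_n$ is bounded in probability.*
- *b) For every $\eta$ in some dense subset of $E$, one has $w(\bar\theta+t\eta)-w(\bar\theta)=O(t^r)$ as $t\downarrow0$. The constant may depend on $\eta$.*

*Likewise, $e_n\to0$ in probability if and only if $w(\bar\theta+t\eta)\to w(\bar\theta)$ as $t\downarrow0$ for a dense set of $\eta\in E$.*

**Proof.** The substitution $\theta=\bar\theta+t\eta$ preserves definability, so Theorem 1 applies to every statistic. We have $\theta_n=\bar\theta+t_n\eta_n$ with $t_n=n^{-1/2}$. The assertions concern the laws of Borel functions of $\eta_n$. By Skorokhod's representation we may therefore assume that $\eta_n\to Z$ almost surely. By Lemma 2, $Z$ almost surely avoids any given thin set.

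*Part 1.* Apply Theorem 1 to the following countable family of statistics:

- $\min\{\operatorname{dist}(z,S(\theta)),\,1+\operatorname{diam}\Theta\}$, for $z$ in a countable dense subset of $\Theta$;
- the indicator of $\#S(\theta)=k$, for $k=0,1,\dots,\infty$.

The case $k=\infty$ is definable because a bounded set is infinite exactly when it contains distinct points arbitrarily close together. Let $\eta$ belong to all the resulting sets $\mathcal G$.

By (1), each distance statistic, evaluated at $\bar\theta+t\eta'$, converges as $(\eta',t)\to(\eta,0+)$. The space of compact subsets of $\Theta$ is compact, and the truncated distances are continuous functions that separate its points. Hence $\operatorname{cl}S(\bar\theta+t\eta')$ converges to a set $S_\infty(\eta)$.

Again by (1), each indicator is constant for $\eta'$ near $\eta$ and small $t>0$. If the indicator for $k=\infty$ is zero there, then (R3) bounds $\#S(\bar\theta+t\eta)$ uniformly for small $t$. So the indicator for some finite $k$ equals one. In either case $\#S(\bar\theta+t\eta')$ is constant near $(\eta,0+)$. Taking $\eta=Z$ and $(\eta',t)=(\eta_n,t_n)$ proves the claim.

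*Part 2.* If $\eta_n\in\mathcal G$ and $\rho(\eta_n)<\infty$, put $\rho_n=\rho(\eta_n)$ and $C_n=n^{\rho_n/2}e_n$. In all other cases put $(\rho_n,C_n)=(\infty,1)$ if $e_n=0$, and $(\rho_n,C_n)=(0,e_n)$ if $e_n\ne0$.

For large $n$, the pair $(\eta_n,t_n)$ lies in the region where (1) holds with $\eta_0=Z$. There $\rho_n=\rho(Z)$ and $C_n=u(\eta_n,t_n^{1/q})\to c(Z)$. Consequently,

$$n^{r/2}e_n\to\begin{cases}0,&\rho(Z)>r,\\ c(Z),&\rho(Z)=r,\\ \operatorname{sign}c(Z)\cdot\infty,&\rho(Z)<r.\end{cases}\tag{3}$$

*Part 3.* The set $O=\{\eta\in\mathcal G\mid\rho(\eta)<r\}$ is open. By (3), statement a) holds exactly when $P(Z\in O)=0$. Since $Z$ has support $E$, this means $O=\emptyset$.

If $O=\emptyset$, the estimate in b) holds on the dense set $\mathcal G$. If $O\ne\emptyset$, the estimate fails throughout $O$, which meets every dense set. The last assertion follows in the same way with $O=\{\eta\in\mathcal G\mid\rho(\eta)=0\}$. ∎

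For most true data the limit has the classical form. In the next result, the subspace $\mathcal A$ can encode any closed linear structure that the model imposes on its data.

**Theorem 3** *Let $\mathcal A$ be a closed affine subspace of $\mathcal H$, $S$ a solution concept, and $w$ a statistic. There is an open dense subset $\mathcal A_0$ of $\mathcal A$, with thin complement in $\mathcal A$, such that every $\bar\theta\in\mathcal A_0$ has a neighborhood in $\mathcal A$ on which the following hold:*

*1) $w$ is analytic and $\#S$ is constant.*

*2) If $\#S=k<\infty$, then $S(\theta)=\{z^1(\theta),\dots,z^k(\theta)\}$ for analytic maps $z^j$.*

*Suppose that $\bar\theta\in\mathcal A_0$, that $\#S(\bar\theta)=k<\infty$, and that $\theta_n\in\mathcal A$ converges almost surely to $\bar\theta$. Then there is a constant $\alpha$ such that, almost surely for all large $n$, the set $S(\theta_n)$ has exactly $k$ points and*

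$$\|z^j(\theta_n)-z^j(\bar\theta)\|\le\alpha\|\theta_n-\bar\theta\|,\qquad j=1,\dots,k. \tag{4}$$

*If also $\sqrt n(\theta_n-\bar\theta)$ has a Gaussian limit, then the errors in $w,z^1,\dots,z^k$, multiplied by $\sqrt n$, are jointly asymptotically normal, possibly with singular covariance.*

**Proof.** Identify $\mathcal A$ with a Hilbert space by translation. Theorem 1, applied to a function that does not depend on $t$, shows that every statistic is analytic locally a.e. on $\mathcal A$.

Apply this to $w$ and to the indicators of $\#S(\theta)=k$ for $k\le\infty$. Apply it also, for $1\le j\le k<\infty$, to the coordinates of the lexicographically $j$-th point of $S(\theta)$, replaced by a fixed point of $\Theta$ when $\#S(\theta)\ne k$. These are countably many statistics, so 1) and 2) hold near every point outside a thin set.

The set $\mathcal A_0$ of points near which they hold is open, and it is dense by Lemma 2. Analytic maps are locally Lipschitz and Fréchet differentiable. This gives (4), and the delta method gives the normal limit. ∎

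Under the hypotheses of Lemma 1, with $\Phi\in\mathcal A$ almost surely, both convergence assumptions in Theorem 3 are satisfied. Estimate (4) has the form of the bound in Birbil *et al.* (2004), with the norm of $\mathcal H$ in place of their uniform norm.

## 4 Discussion

The exponent in Theorem 2 is usually unknown, but its existence is enough to give an observable error bound. The idea of comparing run lengths comes from subsampling; Bertail *et al.* (1999) use it when the rate is unknown but assumed to have a regular form. Here that form is a conclusion, and the exponent may be random.

**Corollary 1** *Suppose that Assumption A holds. Let $\zeta$ be a definable map from $\mathcal H$ to a box such that $\zeta(\theta_n)\to\zeta(\bar\theta)$ in probability. Let $\nu=\nu(n)\to\infty$ with $\nu/n\to0$. Let $\theta_\nu^1,\dots,\theta_\nu^K$ be copies of $\theta_\nu$, independent of each other and of $\theta_n$. Then*

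$$\liminf_{n\to\infty}P\Bigl(\|\zeta(\theta_n)-\zeta(\bar\theta)\|\le\max_{k\le K}\|\zeta(\theta_\nu^k)-\zeta(\theta_n)\|\Bigr)\ge\frac K{K+1}.$$

**Proof.** Use the statistic $w(\theta)=\|\zeta(\theta)-\zeta(\bar\theta)\|$. We may assume that the normalized data errors of the $K+1$ runs converge almost surely to independent copies $Z_0,\dots,Z_K$ of $Z$, where $Z_0$ belongs to the long run. Consistency and (3) give $\rho(Z_0)>0$ almost surely.

If $\rho(Z_0)=\infty$, then $w(\theta_n)=0$ eventually. If $\rho(Z_k)\le\rho(Z_0)<\infty$ for some $k\ge1$, then (1) shows that $w(\theta_\nu^k)/w(\theta_n)$ is eventually at least a positive multiple of $(n/\nu)^{\rho(Z_0)/2}$. The ratio eventually exceeds 2, and the triangle inequality gives the bound.

In the remaining case $\rho(Z_0)$ is strictly smaller than all the other exponents. By symmetry, this has probability at most $1/(K+1)$. ∎

The following examples show that the unusual features of Theorem 2 do occur, and mark its limits. A bar over $\omega$ denotes a sample mean.

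**Example 1 (random exponents).** Let $\omega$ be standard normal and let $a,b$ be positive integers. Minimize $y^a$ over $[-1,1]$ subject to $\min\{y,\,y^b-\mathbb E\omega\}=0$. When $\bar\omega\le1$, the sample-path value is $\max\{\bar\omega,0\}^{a/b}$. So $\rho(Z)$ equals $a/b$ or $\infty$, each with probability $1/2$. Every positive rational exponent occurs.

**Example 2 (a continuum of equilibria).** Maximize $y\in[0,1]$ subject to

$$\min\{y,\ \mathbb E\sin(\omega_1y+\omega_2)\}=0,$$

where $\omega_1$ and $\omega_2$ are independent and uniform on $[0,1]$ and $[0,2\pi]$. The expectation vanishes identically, so the true solution is $y=1$.

The limit noise $Z$ has covariance $\sin(y-y')/(2(y-y'))$. The limiting feasible set consists of the zeros of $Z$ in $(0,1]$, together with $0$ if $Z(0)\ge0$. Thus the limiting solution set is random, and almost surely misses $1$.

This covariance is strictly positive definite, so $Z$ has arbitrarily many sign changes with positive probability. The limiting number of feasible points is finite but has unbounded support. By (R3), no finite-dimensional space of errors can produce such a law.

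**Example 3 ($C^\infty$ data).** Put $\chi(x)=e^{-1/x^2}\sin\log\log(3/|x|)$ and $\chi(0)=0$. This function is $C^\infty$ on $(-2,2)$. With $\omega$ standard normal, consider the constraints

$$x-\mathbb E\omega=0,\qquad \min\{y,\chi(x)\}=0,\qquad (x,y)\in[-1,1]^2.$$

When $|\bar\omega|\le1$, the sample-path problem is feasible exactly if $\chi(\bar\omega)\ge0$. Now $\log\log(3/|\bar\omega|)-\log\log\sqrt n\to0$ in probability. Hence the probability of feasibility has lower limit 0 and upper limit 1, and no limit law exists.

**Example 4 (almost-sure convergence can fail).** Let $\omega_1$ be a fair random sign and $\omega_2$ an independent standard normal variable. Minimize $x^2$ on $[-1,1]^2$ subject to $y=\mathbb E\omega_2$ and $x\,\mathbb E\omega_1=y^2$.

With probability tending to one, the sample-path solution is $(\bar\omega_2^2/\bar\omega_1,\bar\omega_2)$, whose error has order $n^{-1/2}$. Yet almost surely $\bar\omega_1=0\ne\bar\omega_2$ for infinitely many $n$, and the problem is then infeasible. So convergence in probability cannot be replaced by almost-sure convergence in part 3) of Theorem 2.

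## 5 Summary and conclusions

For analytic data on a compact box satisfying Assumption A, the sample-path method always has a limit law. Its consistency and its rate in probability are determined by deterministic perturbations along a dense set of rays. For generic data in any closed affine family, finite solution sets satisfy a linear error bound and a central limit theorem.

Analyticity is a real restriction. Nonsmooth operations may be applied after averaging, but the averaged functions may not have kinks. Our results therefore do not contain those of Birbil *et al.* (2004), whose estimates need only be continuous. The proof also gives no algorithm for computing $\rho$, and we do not know whether $\rho(Z)$ can take infinitely many values.

## Appendix 1: Elimination of variables with parameters in a Hilbert space

We follow the scheme of Denef and van den Dries (1988): divide by a largest coefficient, apply Weierstrass preparation, and remove one variable by the Tarski–Seidenberg theorem. For the description of definable maps by terms when there is no parameter, see van den Dries *et al.* (1994).

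The first step of that scheme uses Noetherianity, and Lemma 3 replaces it. The lemma is akin to generic flatness (Frisch (1967)). Its proof adapts the usual induction for Rückert's basis theorem.

Let $B$ be a real Banach space. A *finite-rank family* is a family of operators on $B$ of the form

$$K(\eta,x)\,b=\sum_{j=1}^d\ell_j(b)\,b_j(\eta,x),$$

with constant functionals $\ell_j\in B^*$ and analytic $B$-valued maps $b_j$. Sums, differences, and products of finite-rank families are finite-rank families.

**Lemma 3** *Let $W\subseteq E\times\mathbb R^k$ be open and let $G_1,\dots,G_p:W\to B$ be analytic. There is a thin set $T\subseteq E$ such that, near every $(\eta_0,x_0)\in W$ with $\eta_0\notin T$, some finite-rank family satisfies $KG_i=G_i$ for all $i$.*

**Proof.** We use induction on $k$, and for fixed $k$ induction on $p$. The case $p=0$ is trivial. It suffices to prove the lemma on each member of a countable open cover of $W$. So let $W=U\times V$ be a product of balls.

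Suppose that $k=0$. Let $d\le p$ be the largest rank of a matrix $(\ell_j(G_i(\eta)))_{j,i}$, over all $\eta\in U$ and all finite families of functionals. If $d=0$, all $G_i$ vanish. Otherwise choose $\ell_1,\dots,\ell_d$ and renumber the $G_i$ so that $\det(\ell_j(G_i))_{i,j\le d}\not\equiv0$. Let $T$ be the zero set of this determinant.

Outside $T$, the equations $G_i=\sum_j\ell_j(G_i)b_j$ for $i\le d$ determine analytic maps $b_j$, and hence a family $K$. For any $\ell\in B^*$, the row $(\ell(G_i-KG_i))_{i\le p}$ is a combination of the $d$ chosen rows, by maximality of $d$. Its first $d$ entries vanish, so it is zero. Thus $KG_i=G_i$ for all $i$.

Now let $k\ge1$. If $G_1\equiv0$, use the case $p-1$. Otherwise choose $\ell\in B^*$ and $x^*\in V$ such that $\gamma=\ell(G_1)$ satisfies $\gamma(\cdot,x^*)\not\equiv0$. Discard the thin set where $\gamma(\cdot,x^*)=0$. For each remaining $\eta_0$, the germ of $\gamma(\eta_0,\cdot)$ is nonzero at every $x_0\in V$.

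After an affine change of the coordinates $x=(x',s)$ centered at $x_0$, Weierstrass division (R1) gives

$$G_1=\gamma\,Q+\sum_{j<e}s^jR_j(\eta,x')$$

on a product neighborhood of $(\eta_0,x_0)$. Countably many such neighborhoods cover the remaining points, so we work in one of them. Put $K_1b=\ell(b)Q$.

Apply the case $k-1$ to the maps $R_j$. After discarding a thin set and passing to a countable cover, we have a finite-rank family $K_2$ with $K_2R_j=R_j$ for all $j$. Therefore

$$(I-K_2)(I-K_1)G_1=0.$$

Next apply the case $p-1$ to the maps $(I-K_2)(I-K_1)G_i$, $i\ge2$. Outside a further thin set, we obtain locally a family $K_3$ with

$$(I-K_3)(I-K_2)(I-K_1)G_i=0,\qquad i=1,\dots,p.$$

This product of operators equals $I-K$ for a finite-rank family $K$. ∎

We record three properties of elementary maps.

- **(E1)** Compositions and tuples of elementary maps are elementary. For tuples, carry the unused coordinates along the chain.
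- **(E2)** An analytic map from $U\times X$ to $\mathbb R^k$ is bounded, and hence elementary, over a neighborhood of any point of $U$. The indicator of a basic set is then elementary there as well.
- **(E3)** A set with an elementary indicator is the projection of a basic set. Use the intermediate values of the chain as extra variables.

For $A\subseteq U\times X\times Y$, let $A_{\eta,x}=\{y\mid(\eta,x,y)\in A\}$. A list of *candidates* for $A$ is a finite list of elementary maps $\sigma_j:U\times X\to Y$ such that every nonempty $A_{\eta,x}$ contains some $\sigma_j(\eta,x)$.

If $A$ is a finite union, lists for its parts combine into a list for $A$. Nearest-point projections onto boxes are semialgebraic. We use them without comment to extend candidates from a sub-box of $X$, and to make them take values in $Y$.

**Lemma 4** *Every basic set $A\subseteq U\times X\times Y$ has candidates locally a.e. on $U$.*

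**Proof.** We use induction on the number $k$ of coordinates of $Y$, for all $U$ and $X$ at once. The case $k=0$ is trivial. Let $A$ be a Boolean combination of the sets $\{G_i>0\}$, $i=1,\dots,p$.

*Step 1.* Suppose that the germ of every $G_i(\eta,x,\cdot)$ is nonzero at every point of $Y$, for all $(\eta,x)\in U\times X$. Fix $(\eta_0,x_0,y_0)$. Choose an invertible linear map $L$ such that each germ $s\mapsto G_i(\eta_0,x_0,y_0+L(0,s))$ is nonzero.

By (R1), each function $G_i(\eta,x,y_0+L(y',s))$ is a monic polynomial in $s$ times a function of constant nonzero sign. This holds on a product $U_0\times X_0\times Y'\times I$, where $X_0$ and $Y'\times I$ are box neighborhoods of $x_0$ and $0$. Let $a(\eta,x,y')$ be the analytic vector of all the coefficients. We may assume that it is bounded.

For $x\in X\cap X_0$, the condition

$$s\in I,\qquad y_0+L(y',s)\in A_{\eta,x}$$

is a semialgebraic condition on $(a,y',s)$. By (R2), its solvability in $s$ is a semialgebraic condition on $(a,y')$. Moreover, a semialgebraic function $\beta(a,y')\in I$ gives a solution whenever one exists.

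The solvability condition defines a basic subset of $U_0\times X_0\times Y'$, and $Y'$ has $k-1$ coordinates. By induction this set has candidates $\tau_j$ locally a.e. The maps

$$y_0+L\bigl(\tau_j,\ \beta(a(\eta,x,\tau_j),\tau_j)\bigr)$$

are then candidates for the part of $A$ with $x\in X_0$ and $y\in y_0+L(Y'\times I)$. For fixed $\eta_0$, finitely many such regions cover $X\times Y$. Rule (L) finishes this case.

*Step 2.* We reduce the general case to Step 1. Near any $(\eta_0,x_0,y_0)$, each $G_i$ has a bounded holomorphic extension. Let $B$ be the space of bounded holomorphic functions on a small polydisc $\Delta$ about $y_0$ that are real at real points. By Cauchy's estimates, $(\eta,x)\mapsto G_i(\eta,x,\cdot)$ is an analytic map into $B$.

By compactness of $X\times Y$ and (L), we may therefore assume that $Y\subset\Delta$ and that the $G_i$ are $B$-valued analytic maps on $U\times X$. By Lemma 3, compactness of $X$, and (L), we may further assume that

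$$G_i=\sum_{j=1}^d\gamma_{ij}\,b_j,\qquad\gamma_{ij}=\ell_j(G_i),$$

on $U\times X$, with $d\ge1$ and all $\ell_j\neq0$. Choose $e_j\in B$ with $\ell_j(e_j)=1$. For $v\in[-1,1]^d$ define

$$H_j(\eta,x,v)=\sum_rv_rb_r+\Bigl(1-\ell_j\Bigl(\sum_rv_rb_r\Bigr)\Bigr)e_j .$$

Since $\ell_j(H_j)=1$, the function $H_j(\eta,x,v)\in B$ is never zero. By the identity theorem, its germ is nonzero at every point of $Y$.

Given $(\eta,x)$ and $i$, let $j_i$ be the first index maximizing $|\gamma_{ij}|$, and put $\varepsilon_i=\operatorname{sign}\gamma_{ij_i}$. Put $v^i=(\gamma_{ir}/\gamma_{ij_i})_r$ if $\varepsilon_i\ne0$, and $v^i=0$ otherwise. In both cases

$$G_i(\eta,x,\cdot)=\gamma_{ij_i}\,H_{j_i}(\eta,x,v^i). \tag{5}$$

The vector $v(\eta,x)=(v^1,\dots,v^p)$ is a semialgebraic function of the $\gamma_{ij}$. By (E2), it is elementary over a neighborhood of each point of $U$.

There are finitely many possible patterns $(\varepsilon_i,j_i)_{i\le p}$. For each pattern, replace $G_i$ by $\varepsilon_iH_{j_i}(\eta,x,v^i)$ in the description of $A$, treating $v$ as a free variable. Inequalities with $\varepsilon_i=0$ are simply false. We obtain a basic subset of $U\times(X\times[-1,1]^{dp})\times Y$ to which Step 1 applies.

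Let $\sigma(\eta,x,v)$ run through the candidates of these finitely many sets. By (5), the maps $\sigma(\eta,x,v(\eta,x))$ are candidates for $A$. ∎

**Proof of Proposition 1.** Let $A\subseteq U\times X\times Y$ have an elementary indicator. By (E3), it is the projection of a basic subset of $U\times X\times(Y\times Y')$. Apply Lemma 4 to that set and drop the $Y'$ coordinates. This gives candidates $\sigma_j$ for $A$ locally a.e. The projection of $A$ onto $U\times X$ then has the elementary indicator

$$\max_j\mathbf 1_A(\eta,x,\sigma_j(\eta,x)).$$

Taking complements also preserves elementary indicators. Start from (E2), remove one quantifier at a time, and use (L). It follows that every definable set has an elementary indicator locally a.e.

Finally, let $A$ be the graph of a definable map. Locally a.e., it has both an elementary indicator and candidates. The map equals $\sigma_j(\eta,x)$ for the first $j$ with $\mathbf 1_A(\eta,x,\sigma_j(\eta,x))=1$. This is a semialgebraic function of elementary maps, so it is elementary by (E1). ∎

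## Appendix 2: Classical results used in the analysis

**(R1) Weierstrass preparation and division.** Let $p$ range over a Banach space. Let $\gamma(p,s)$ be real-valued and analytic near $(p_0,0)$, and let $\gamma(p_0,\cdot)$ vanish to finite order $e\ge0$ at $0$. Near $(p_0,0)$, the function $\gamma$ is the product of a nonvanishing analytic function and a monic polynomial $P$ in $s$ of degree $e$, with coefficients analytic in $p$. Every Banach-valued analytic germ $G$ at $(p_0,0)$ can be written as

$$G=\gamma Q+\sum_{j<e}s^jR_j(p)$$

with $Q$ and $R_j$ analytic.

See Ramis (1970) for Banach parameters. The usual contour proof also covers Banach values: the quotient of $G$ by $P$ is

$$\frac1{2\pi i}\oint\frac{G(p,\zeta)}{P(p,\zeta)(\zeta-s)}\,d\zeta .$$

**(R2) Semialgebraic sets** (Bochnak *et al.* (1998), Chapter 2). The projection of a semialgebraic set is semialgebraic, and the projection map has a semialgebraic section over it. The domain of a semialgebraic function $\beta$ has a finite semialgebraic partition with the following property. On each piece, $\beta$ is continuous and $P(x,\beta(x))=0$ for a polynomial $P$ such that $P(x,\cdot)\not\equiv0$ at every $x$ in the piece.

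**(R3) Finite-dimensional tameness** (van den Dries (1986), Denef and van den Dries (1988)). For a fixed value of the Hilbert space parameter, the sets of Definition 1 belong to the o-minimal structure of globally subanalytic sets. In particular, such a subset of the line is a finite union of points and intervals. The finite fibers of a projection of such a set have uniformly bounded cardinality.

**(R4) Borel projections** (Kechris (1995), Theorem 18.18). A Borel subset of a product of Polish spaces whose sections are $\sigma$-compact has a Borel projection. Applied to one quantifier at a time, together with (R3), this shows that definable sets are Borel.
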